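# Sample Complexity of Eigenvalue Estimation in a Matrix Latent Decomposition Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix latent decomposition model represents each network of a data set by a noisy symmetric $n\times n$ matrix of rank $p$, with random eigenvalues and eigenvectors. It is known to be identifiable and consistently estimable. We determine the worst-case number of networks needed to estimate its mean eigenvalues, up to constants depending only on $p$. The result holds for all $2\le p<n$, for orthogonally invariant Gaussian noise, when the means and the standard deviation of the eigenvalues are at most $\sqrt n$ times the maximal noise level. With noise level at most one, mean eigenvalues in $[-1,1]$ and a small fixed accuracy, the answer is $n^p$ if the noise level is known to equal one. If it is unknown, the answer is $n^4$ for $p=2$, $n^5$ for $p=3$ and $n^{\max(p,6)}$ for $p\ge4$. For $p\ge 6$, it rises to $n^{p+2/(p-2)}$ when the mean eigenvalues may be as large as $\sqrt n$. The lower bounds come from explicit examples with weakly concentrated eigenvectors, and they are matched by a moment estimator.

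**Mathematics Subject Classification.** 62C20, 62H12, 60B20.

*Keywords and phrases:* Hierarchical model, low rank, minimax lower bound, power sums, unknown noise level.

## 1. Introduction

The model introduced in [8] describes a population of networks through the distribution of their leading eigenvalues and eigenvectors. Its appeal is parsimony: for $n$ nodes and $p$ patterns, it has only $np+p+2$ parameters. Mantoux, Durrleman and Allassonnière [9] proved that it is identifiable and that its Maximum A Posteriori estimator is consistent. For a restricted variant, they also obtained asymptotic normality at the rate $1/\sqrt N$, where $N$ is the number of networks.

These guarantees hold at a fixed parameter and for a fixed $n$. In this paper, we ask how far they can be made uniform and quantitative for the unrestricted model. We consider the simplest target, the unordered list of the $p$ mean eigenvalues. A parameter count suggests that a sample size of order $n$ should suffice at a constant noise level. We show that the worst case requires at least a constant times $n^p$, and we compute its exact order as a function of $n$, the accuracy and the range of the eigenvalues (Theorem 2.1). We assume orthogonally invariant noise, and eigenvalue parameters no larger than the order of its maximal operator norm.

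The closest earlier work concerns Gaussian mixtures under a group action. Bandeira, Niles-Weed and Rigollet [1] control divergences by moment tensors and obtain the optimal dependence on the noise level for multi-reference alignment. They take that level as known, and leave the dependence on the dimension open. Brunel [3] describes pointwise rates for finite groups. For finite mixtures, pointwise and uniform rates differ [5], an unknown variance costs one additional moment [17], and dimension-explicit rates are available [4]. None of these results gives the dependence on $n$ for our model, which is a continuous mixture in dimension $n(n+1)/2$.

A second line of work considers a single large matrix. Weak spikes are detected through linear spectral statistics [6, 14], and in covariance models an unknown noise scale removes one of these statistics [13]. Spectral deconvolution with an unknown noise level is studied numerically in [18]. In our setting, an unknown noise level hides the sum of the squared mean eigenvalues, but only up to terms of order $1/n$. With many matrices these terms become visible. Their competition with the higher power sums produces the exponents in the abstract. To our knowledge, neither these exponents nor the sharp bound for a known noise level were previously available.

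### Notations

- $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal V_{np}$ is the Stiefel manifold.
- $S_k(\mu)=\sum_i\mu_i^k$ for $\mu\in\mathbb R^p$, with $S_0=p$. For a pair $\mu,\mu'$, we write $\Delta_k=S_k(\mu)-S_k(\mu')$.
- $d(\mu,\mu')$ is the sup-norm distance between the increasing rearrangements of $\mu$ and $\mu'$.
- $Z$ and $Z'$ are independent symmetric matrices with density proportional to $\exp(-\|Z\|_F^2/2)$.
- Unless stated otherwise, the positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $p$.

## 2. The eigenvalue estimation problem

### 2.1. Model definition

Let $2\le p<n$. We observe $N$ independent copies of

$$A=X\,\mathrm{Diag}(\lambda)X^\top+\sigma_\varepsilon Z,\qquad \lambda\sim\mathcal N(\mu,\sigma_\lambda^2I_p),\tag{2.1}$$

where $X,\lambda,Z$ are independent. The matrix $X\in\mathcal V_{np}$ has density proportional to $\exp\langle F,X\rangle_F$, with $F=M\mathrm{Diag}(s)$ and $M\in\mathcal V_{np}$. We write $P_\theta$ for the law of $A$, where $\theta=(F,\mu,\sigma_\lambda,\sigma_\varepsilon)$. The identifiable set $\Theta^{\mathrm{id}}$ of [9] requires positive concentrations $s_i$ and fixes the order and signs of the columns of $M$.

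We choose units in which $\sigma_\varepsilon\le n^{-1/2}$, so that the noise has operator norm of order at most one. For $0<R\le1$, let

$$\Theta_R=\{\theta\in\Theta^{\mathrm{id}}\mid \|\mu\|_\infty\le R,\ 0<\sigma_\lambda\le1,\ 0<\sigma_\varepsilon\le n^{-1/2}\},$$

and let $\Theta_R^0$ be the subset where $\sigma_\varepsilon=n^{-1/2}$. The *sample complexity* $N^*(\delta,\Theta)$ is the smallest $N$ for which some estimator satisfies

$$\sup_{\theta\in\Theta}P_\theta^{\otimes N}\big(d(\hat\mu,\mu)>\delta\big)\le1/4 .$$

### 2.2. Sample complexity

Let $\mathcal I_2=\{(1,1)\}$, $\mathcal I_3=\{(0,0),(1,0),(0,1)\}$, and $\mathcal I_p=\{0,1\}^2$ for $p\ge4$. For $0<\delta\le R$, define

$$\omega_{ab}(\delta,\rho)=\Big(\frac\delta\rho\Big)^{p-a-b}\Big(\rho^{p+1+a}+\frac{\rho^{3+b}}n\Big),\qquad 
\omega_R(\delta)=\min\Big\{\delta^p,\ \min_{(a,b)\in\mathcal I_p}\ \min_{\delta\le\rho\le R}\omega_{ab}(\delta,\rho)\Big\}.$$

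**Theorem 2.1.** *There is $c_0>0$, depending only on $p$, such that for all $n>p\ge2$, $0<R\le1$ and $0<\delta\le c_0R$,*

$$N^*(\delta,\Theta_R^0)\asymp\delta^{-2p},\qquad N^*(\delta,\Theta_R)\asymp\omega_R(\delta)^{-2}.$$

*The lower bounds remain true under the additional constraint $\sigma_\lambda\le\sigma_\varepsilon$. The upper bounds remain true when $X$ has an arbitrary unknown distribution on $\mathcal V_{np}$.*

Each term $\omega_{ab}$ corresponds to a family of examples. The mean eigenvalues have size $\rho$, and $p-a-b$ of them form a cluster of width $\delta$. If $a=1$, one of the others is placed so as to hide an additional power sum. If $b=1$, one is placed so as to cancel the trace.

We will use the following property: for $L\ge1$ and $L\delta\le R$,

$$\omega_R(\delta)\le\omega_R(L\delta)\le L^{p+2}\omega_R(\delta).\tag{2.2}$$

The first inequality is immediate. For the second, replace $(\delta,\rho)$ by $(L\delta,\min(L\rho,R))$. This multiplies $\delta/\rho$ and $\rho$ by two factors which are at least one and have product $L$, and all exponents are at most $p+2$.

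**Corollary 2.2.** *Consider (2.1) on $\Theta^{\mathrm{id}}$ with $\sigma_\lambda\le1$. The number of networks needed to estimate $\mu$ with accuracy $c_0$ has the following order.*

| Assumptions | $p=2$ | $p=3$ | $p=4,5$ | $p\ge6$ |
|---|---|---|---|---|
| $\sigma_\varepsilon=1$, $\mu\in[-1,1]^p$ or $[-\sqrt n,\sqrt n]^p$ | $n^2$ | $n^3$ | $n^p$ | $n^p$ |
| $\sigma_\varepsilon\le1$, $\mu\in[-1,1]^p$ | $n^4$ | $n^5$ | $n^6$ | $n^p$ |
| $\sigma_\varepsilon\le1$, $\mu\in[-\sqrt n,\sqrt n]^p$ | $n^4$ | $n^5$ | $n^6$ | $n^{p+2/(p-2)}$ |

*Proof.* Dividing $A$ by $\sqrt n$ gives $\delta=c_0n^{-1/2}$ and $R\in\{n^{-1/2},1\}$. The first row follows. For $\rho\asymp n^{-x/2}$ with $x\in[0,1]$, we have $\omega_{ab}^{-2}\asymp n^{e_{ab}(x)}$, where

$$e_{ab}(x)=(p-a-b)(1-x)+\min\{(p+1+a)x,\ (3+b)x+2\}.$$

In the second row only $x=1$ occurs, and the exponent is the largest of $p$ and the numbers $e_{ab}(1)=\min(p+1+a,5+b)$.

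In the third row, we must also consider $e_{ab}(0)\le p$, and the breakpoints that lie in $(0,1)$. There are none for $p\le3$, and for $p=4,5$ their values are below $6$. For $p\ge6$, their values are

$$p+\tfrac2{p-2},\qquad p-1+\tfrac6{p-1},\qquad p-1+\tfrac4{p-3},\qquad p-2+\tfrac8{p-2},$$

and the first is the largest. □

**Remark 2.3.** For $R=1$ and $\delta\le c_0$, the two extreme regimes are

$$N^*(\delta,\Theta_1)\asymp\begin{cases}\delta^{-2p-4}&\text{if }n\ge\delta^{1-p},\\ n^{2/(p-2)}\,\delta^{-2p}&\text{if }n\le\delta^{-1}\text{ and }p\ge5.\end{cases}$$

Indeed, $\omega_{ab}\ge\delta^{p+2}$ always, and in the first regime this order is attained with $\rho=\delta$ and $a=1$. In the second regime, $\min_\rho\omega_{00}\asymp\delta^pn^{-1/(p-2)}$, while the other $\omega_{ab}$ are at least $\delta^{p-1}/n\ge\delta^p$.

**Remark 2.4.** Our noise is defined by the Frobenius kernel used in the likelihood computations of [9]. One may instead give the same variance $\sigma_\varepsilon^2$ to all entries on and above the diagonal. This amounts to adding independent noise to (2.1), so the lower bound $c\delta^{-2p}$ still holds. The other bounds use orthogonal invariance.

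## 3. Lower bounds

Two-point lower bounds for Gaussian mixtures are usually obtained by matching moments [1, 4, 17]. The standard comparison inequalities, including the recent dimension-free ones of [7], have constants which depend on the radius of the mixing distribution. Here this radius can be of order $\sqrt n$ in units of the noise level. We therefore combine a second moment computation, as in [14], with forward and reverse hypercontractivity. The two required lemmas are in Appendix B.

### 3.1. Indistinguishable parameters

For $a,b\in\{0,1\}$, we consider pairs $\nu,\nu'\in\mathbb R^p$ such that

$$\Delta_k=0\ \text{ for all }k\le p+a\text{ with }k\ne2,\qquad\text{and}\qquad S_1(\nu)=0\ \text{ if }b=1.\tag{3.1}$$

**Proposition 3.1.** *Let $\nu,\nu'\in[-K,K]^p$. There are constants $\rho_0\in(0,1]$ and $C$, depending only on $p$ and $K$, such that the following holds for $0<\rho\le\rho_0$ and $F=0$.*

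1. *The parameters with means $\rho\nu$ and $\rho\nu'$, and with common values $\sigma_\varepsilon=n^{-1/2}$ and $\sigma_\lambda=\rho n^{-1/2}$, satisfy $\chi^2(P_{\theta'}\|P_\theta)\le C\max_{k\le p}\Delta_k^2$.*
2. *If (3.1) holds and $p+a\ge3$, there are parameters with means $\rho\nu/2$ and $\rho\nu'/2$, each satisfying $0<\sigma_\lambda\le\sigma_\varepsilon\le n^{-1/2}$, such that*
$$\chi^2(P_{\theta'}\|P_\theta)\le C\Delta_2^2\big(\rho^{p+1+a}+\rho^{3+b}/n\big)^2 .$$

*Proof.* We treat part of the noise as signal. Let $X$ be uniform on $\mathcal V_{np}$ and $g\sim\mathcal N(0,I_p)$, with all variables independent. For bounded $\alpha,w\ge0$, set

$$Y(\nu,\alpha,w)=X\,\mathrm{Diag}\big(\nu+\sqrt{\alpha/n}\,g\big)X^\top+\frac{\sqrt w}{n}Z',\qquad T_k(Y)=\sqrt{\frac{n^k}{k!}}\ \mathbb E[Y^{\otimes k}].\tag{3.2}$$

Let $L_Y$ be the density of $\sqrt nY+Z$ with respect to the law of $Z$. For independent $Y,Y'$ of the form (3.2), Gaussian integration gives $\langle L_Y,L_{Y'}\rangle_{L^2}=\mathbb E\exp(n\langle Y,Y'\rangle_F)$, and likewise for their multiples. For small $\rho$, Lemma B.2(1) allows us to expand the exponential for $3\rho Y$ and $3\rho Y'$, and shows that $\|L_{3\rho Y}\|_2^2\le2$. Lemma B.1 then gives

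$$\chi^2(L_{\rho Y'}\|L_{\rho Y})\le2\sum_{k\ge1}(3\rho)^{2k}\|T_k(Y)-T_k(Y')\|^2.\tag{3.3}$$

**Known noise level.** Take $\alpha=\alpha'=1$, $w=w'=0$ and $A=\rho Y+Z/\sqrt n$. The first claim follows from (3.3) and the Lipschitz bound in Lemma B.2(1).

**Unknown noise level.** The right side of (3.3) is symmetric, so we may assume $\Delta_2\ge0$. Choose

$$w=0,\qquad w'=\frac{2n}{n-1}\Delta_2,\qquad\alpha=1+\frac{w'}p,\qquad\alpha'=1.$$

The matrix $A=\frac12(\rho Y+Z/\sqrt n)$ follows (2.1) with

$$\mu=\frac{\rho\nu}2,\qquad\sigma_\lambda^2=\frac{\rho^2\alpha}{4n},\qquad\sigma_\varepsilon^2=\frac{1+\rho^2w/n}{4n},$$

and similarly for $Y'$. The constraints on the variances hold for small $\rho_0$.

By (3.1), the vectors $\xi,\xi'$ of Lemma B.2 satisfy $\|\xi-\xi'\|\le C\Delta_2$. Moreover, $S_2(\nu)+w/2$ and $S_2(\nu')+w'/2$ differ by $\Delta_2/(n-1)$. The three parts of that lemma yield

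$$\|T_k(Y)-T_k(Y')\|\le\begin{cases}C\Delta_2/n&\text{for }k\le p+a,\\ C^k\Delta_2&\text{for all }k.\end{cases}\tag{3.4}$$

The lowest orders cancel exactly. We have

$$\mathbb E\,\mathrm{Tr}\,Y=S_1(\nu),\qquad\mathbb E(\mathrm{Tr}\,Y)^2=S_1(\nu)^2+\frac{p\alpha+w}n,\qquad\mathbb E\,\mathrm{Tr}\,Y^2=S_2(\nu)+\frac{p\alpha}n+\frac{(n+1)w}{2n}.$$

These three values are the same for $Y'$. By Lemma B.2(2), the tensors $T_1$ and $T_2$ agree.

Suppose now that $b=1$. The spectrum of $Y$ is distributed as that of $\mathrm{Diag}(\nu,0)$ plus a centered Gaussian matrix whose law does not depend on $\nu$. The expectations of $(\mathrm{Tr}\,Y)^3$, $\mathrm{Tr}\,Y\,\mathrm{Tr}\,Y^2$ and $\mathrm{Tr}\,Y^3$ therefore equal $S_1(\nu)^3$, $S_1(\nu)S_2(\nu)$ and $S_3(\nu)$, up to linear forms in $\nu$. These forms are symmetric, hence multiples of $S_1(\nu)=0$. Since $\Delta_1=\Delta_3=0$, the tensors $T_3$ agree as well.

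The sum in (3.3) thus starts at $k=3+b$, and (3.4) gives the claim. □

### 3.2. Extremal spectra

We now need real solutions of (3.1) which are far apart although $\Delta_2$ is small.

**Proposition 3.2.** *There is $K$, depending only on $p$, such that for all $(a,b)\in\mathcal I_p$ and $0<t\le1$, some $\nu,\nu'\in[-K,K]^p$ satisfy (3.1), $d(\nu,\nu')\ge ct$ and $|\Delta_2|\le Ct^{p-a-b}$.*

*Proof.* Multiplying $t$ by a constant, it suffices to treat small $t$. For $p=2$, take $\nu=(1,-1)$ and $\nu'=0$. For $p=4$ and $a=b=1$, take $\nu=(1,-1,1,-1)$, and let $\nu'$ have the entries $\pm(1+t)^{1/4}$ and $\pm(1-t)^{1/4}$.

In the remaining cases, $m=p-a-b$ is at least $2$, and at least $3$ if $a=b=1$. Let $\zeta=\beta t^m$, where $\beta>0$ is a small constant. We look for a monic polynomial $r$ of degree $a+b$ such that

$$q(z)=r(z)\prod_{j=1}^m(z-1-jt)=\sum_jq_jz^j$$

satisfies

$$\sum_{j\ge1}\frac{\zeta^{j-1}}{j!}q_{2j-1}=0\ \text{ if }a=1,\qquad q_{p-1}=0\ \text{ if }b=1.\tag{3.5}$$

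This is a square linear system for the lower coefficients of $r$. At $t=0$, the first equation reads $r'(0)=m\,r(0)$, and the second says that the roots of $r$ sum to $-m$. The system then has a unique solution $r_*$:

| $(a,b)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $r_*(z)$ | $1$ | $z+1/m$ | $z+m$ | $z^2+mz+1$ |
| $(-1)^m\gamma$ | $1-m$ | $1/m$ | $1+m-m^2$ | $1$ |

Here $\gamma$ is the value of $q_0+q_1$ at $t=0$. In each case $\gamma\ne0$, and the roots of $r_*$ are simple and negative. For small $t$, system (3.5) has a real solution $r\to r_*$, and $q$ has real roots $\nu$.

**Matching the power sums.** Let $\tilde q$ be the polynomial part of the Laurent series of $q(z)e^{\zeta/z^2}$ at infinity. It is monic of degree $p$. Let $\nu'$ be its roots. If $a=1$, the coefficient of $z^{-1}$ in this series vanishes by (3.5). Hence $\tilde q=qe^{\zeta/z^2}+O(z^{-1-a})$ as $z\to\infty$, and

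$$\sum_{k\ge1}\frac{\Delta_k}{kz^k}=\log\frac{\tilde q(z)}{q(z)}=\frac\zeta{z^2}+O(z^{-p-1-a}).$$

Together with (3.5), this proves (3.1) and $\Delta_2=2\beta t^m$.

**Locating the roots.** Coefficientwise, $\tilde q=q+\zeta(q-q_0-q_1z)/z^2+O(\zeta^2)$. As $t\to0$, it follows that

$$t^{-m}\tilde q(1+ty)\longrightarrow r_*(1)\prod_{j=1}^m(y-j)-\beta\gamma$$

locally uniformly in $y$. Fix $\beta$ so small that the limit has simple real roots $y_j$ with $0<|y_j-j|<1/2$. Then $\tilde q$ has $m$ real roots $1+t(y_j+o(1))$. Its other roots converge to the simple roots of $r_*$, so they are also real. Finally, the root $1+t(y_1+o(1))$ is at distance at least $ct$ from every root of $q$. □

### 3.3. Proof of the lower bounds in Theorem 2.1

We first construct pairs with $F=0$ and $d(\mu,\mu')>2\delta$. Below, $L$ is a large constant, and $c_0$ is then chosen small enough.

**Known noise level.** For a small fixed $\beta>0$, the polynomials $\prod_{j\le p}(z-j)$ and $\prod_{j\le p}(z-j)-\beta$ have different real roots, with equal power sums up to order $p-1$. Multiply these roots by $L\delta$, and apply Proposition 3.1(1) with $K=1$ and $\rho=\rho_0$. The means lie in $[-R,R]^p$, they are more than $2\delta$ apart, and $\chi^2\le C\delta^{2p}$.

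**Unknown noise level.** If $\omega_R(L\delta)=(L\delta)^p$, we use the same pair. Otherwise, let $(a,b,\rho)$ attain $\omega_R(L\delta)$. Take the pair of Proposition 3.2 with $t=L\delta/\rho$, and apply Proposition 3.1(2) at the scale $\rho\min(\rho_0,1/K)$. The means lie in $[-R,R]^p$ and are at distance at least $cL\delta>2\delta$. In both cases, (2.2) gives $\chi^2\le C\omega_R(\delta)^2$.

**Testing.** Let $N\le c\delta^{-2p}$ or $N\le c\,\omega_R(\delta)^{-2}$, respectively. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the two laws of the sample are within $1/8$ in total variation.

It remains to move the parameters into $\Theta^{\mathrm{id}}$. For uniform $X$, Hölder's inequality and (A.1) give

$$\mathrm{KL}\big(\text{uniform}\,\|\,\mathrm{vMF}(F)\big)=\log\mathbb E\,e^{\langle F,X\rangle_F}\le\frac p{2n}\sum_is_i^2 .$$

We may thus replace $F=0$ by any common admissible $F$ with $0<s_i\le c\sqrt{n/N}$, changing each law of the sample by at most $1/8$. The resulting laws are within $3/8$ in total variation. An estimator with error probability at most $1/4$ under both would force this distance to be at least $1/2$. □

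## 4. An optimal estimator

### 4.1. Definition

We use a method of moments with a Hermite correction, in the spirit of [17]. Write $u=\sigma_\lambda^2$, $v=n\sigma_\varepsilon^2$ and $\vartheta=(\mu,u,v)$. By orthogonal invariance, and whatever the law of $X$, the spectrum of $A$ is distributed as that of

$$\Lambda+\sqrt{v/n}\,Z,\qquad\Lambda=\mathrm{Diag}(\lambda,0,\dots,0),\quad\lambda=\mu+\sqrt u\,g.\tag{4.1}$$

All the statistics below are spectral, so we identify $A$ with (4.1). For $1\le k\le p+2$ and $\tau\in[0,1]$, let

$$H_k(A,\tau)=\mathbb E_{Z'}\mathrm{Tr}\big(A+\mathrm i\sqrt{\tau/n}\,Z'\big)^k .$$

This is a real polynomial in $\tau$. By Wick's formula,

$$\mathbb E\,H_k(A,\tau)=\mathbb E\,\mathrm{Tr}\big(\Lambda+\sqrt{(v-\tau)/n}\,Z\big)^k\qquad\text{for }\tau\le v.\tag{4.2}$$

We also set $V_1=\mathrm{Tr}\,A$, and $V_k=\mathrm{Tr}(A-V_1I_n/n)^k$ for $k=2,3$.

Let $\Phi(\vartheta)$ collect the coefficients of the polynomials $\tau\mapsto\mathbb E\,H_k(A,\tau)$ and the three covariances $\mathrm{Cov}(V_1,V_k)$. Let $\hat\Phi$ be its empirical version. The estimator $\hat\vartheta$ is a measurable minimizer of $\|\hat\Phi-\Phi(\cdot)\|$ over the compact set $[-R,R]^p\times[0,1]^2$. When the noise level is known, we impose $v=1$.

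Each of the functions $H_k(\cdot,\tau)$ and $V_k$ has a gradient in $A$ whose operator norm is at most $C(1+\|A\|)^{p+1}$. Its gradient in $(g,Z)$ obeys the same bound in Euclidean norm, because $\|\cdot\|_F\le\sqrt n\|\cdot\|$ and $u,v\le1$. By (A.2), all these statistics have bounded fourth central moments. The coefficients in $\tau$ are fixed linear combinations of finitely many values, so $\mathbb E\|\hat\Phi-\Phi(\vartheta)\|^2\le C/N$. Consequently, with probability at least $3/4$,

$$\|\Phi(\hat\vartheta)-\Phi(\vartheta)\|\le C/\sqrt N.\tag{4.3}$$

### 4.2. Recovering the power sums

For $\mu,\mu'\in[-1,1]^p$, define

$$\mathcal D(\mu,\mu')=\max_{k\le p+2,\ k\ne2}|\Delta_k|+\frac{|\Delta_2|}n\Big(|S_1(\mu)|+|S_1(\mu')|+S_2(\mu)+S_2(\mu')\Big).$$

**Proposition 4.1.** *Let $\vartheta,\vartheta'\in[-1,1]^p\times[0,1]^2$ satisfy $\|\Phi(\vartheta)-\Phi(\vartheta')\|\le\eta\le1$. Then $\mathcal D(\mu,\mu')\le C\eta$. If $v=v'$, then also $|\Delta_2|\le C\eta$.*

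*Proof.* We may assume $\Delta_2\ge0$. We write $\Delta f=f(\vartheta)-f(\vartheta')$ and $S_k=S_k(\mu)$.

**Comparing the variances.** We have

$$\mathbb E\,V_1=S_1,\qquad\mathrm{Var}\,V_1=pu+v,\qquad\mathbb E\,\mathrm{Tr}\,A^2=S_2+pu+\tfrac{n+1}2v.$$

It follows that

$$\Delta_1=O(\eta),\qquad\Delta_2+\tfrac{n-1}2\Delta v=O(\eta),\qquad p\,\Delta u=\tfrac2{n-1}\Delta_2+O(\eta).\tag{4.4}$$

This proves the last assertion.

**Controlling $\Delta_2$.** The trace of $Z$ is independent of its traceless part, and the expected square of that part is a multiple of $I_n$. Thus

$$\mathbb E[V_2\mid\lambda]=S_2(\lambda)-\frac{S_1(\lambda)^2}n+\text{const},\qquad\mathbb E[V_3\mid\lambda]=S_3(\lambda)-\frac{3S_1(\lambda)S_2(\lambda)}n+\frac{2S_1(\lambda)^3}{n^2}.$$

Gaussian integration by parts gives $\mathrm{Cov}(S_1(\lambda),f(\lambda))=u\,\mathbb E\sum_i\partial_if(\lambda)$. Therefore

$$\mathrm{Cov}(V_1,V_2)=2\big(1-\tfrac pn\big)uS_1,\qquad
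\mathrm{Cov}(V_1,V_3)=3\big(1-\tfrac pn\big)u\Big(S_2-\tfrac2nS_1^2+p\big(1-\tfrac2n\big)u\Big).$$

Note that $1-p/n\ge1/(p+1)$. The first formula and $\Delta_1=O(\eta)$ give $S_1\Delta u=O(\eta)$ and $\Delta(uS_1^2)=O(\eta)$. The second formula then gives

$$u'\Delta_2+\Delta u\,\Big(S_2+p\big(1-\tfrac2n\big)(u+u')\Big)=O(\eta).$$

After substituting (4.4) for $\Delta u$ and moving its error term to the right, all terms on the left are non-negative. Set

$$\Sigma=|S_1(\mu)|+|S_1(\mu')|+S_2(\mu)+S_2(\mu')+u+u'.$$

Since $n\ge3$ and $S_2(\mu')\le S_2(\mu)$, we obtain

$$u'\Delta_2+\Delta_2\Sigma/n+|\Delta u|\,\Sigma\le C\eta.\tag{4.5}$$

This bounds the second term of $\mathcal D$.

**Removing the matrix noise.** Apply (4.2) with $\tau=\min(v,v')$. For each of the two parameters, the right side has the form $\mathbb E\,\mathrm{Tr}(\Lambda+W)^k$ with $W=\sqrt wZ/n$. By (4.4), $0\le w\le C(\Delta_2+\eta)$.

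Let $k\ge3$, and expand the power into words in $\Lambda$ and $W$.

- Words with an odd number of factors $W$ have mean zero.
- A word with two factors $W$ contributes $O(|S_1|w/n)$ if $k=3$, because $\mathbb EW^2=w(n+1)I_n/(2n^2)$. If $k\ge4$, it contributes at most $p\,\mathbb E\|\Lambda\|^{k-2}\,\mathbb E\|W\|^2\le C(S_2+u)w/n$.
- A word with $j\ge4$ factors $W$ contributes at most $Cn\,\mathbb E\|W\|^j\le Cw^2/n$.

The total is $O(w(\Sigma+w)/n)$, which is $O(\eta)$ by (4.5) and $\Delta_2\le\Sigma$. Hence $\Delta\,\mathbb ES_k(\lambda)=O(\eta)$ for $3\le k\le p+2$.

**Removing the eigenvalue noise.** The difference $\mathbb ES_k(\lambda)-S_k$ is a fixed linear combination of the terms $u^jS_l$ with $j\ge1$ and $2j+l=k$. We have

$$\Delta(u^jS_l)=S_l\,\Delta(u^j)+u'^j\Delta_l .$$

The first term is $O(|\Delta u|\Sigma)$: if $l\ge1$ then $|S_l|\le\Sigma$, and if $l=0$ then $j\ge2$. The second term is $O(\eta)$ for $l\le2$, by (4.4) and (4.5). Induction on $k$ now gives $\Delta_k=O(\eta)$ for $3\le k\le p+2$. □

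### 4.3. Recovering the eigenvalues

Recovery from the first $p$ power sums is classically Hölder continuous with exponent $1/p$. Uniqueness of recovery from other sets of power sums is studied in [10]. We need a sharp stability bound when the second power sum has the small weight that it carries in $\mathcal D$. The proof starts from a standard device of moment theory, a polynomial which follows the signs of a difference of distribution functions (see [17] for related moment comparisons).

**Proposition 4.2.** *If $\mu,\mu'\in[-R,R]^p$ and $d(\mu,\mu')=2\delta>0$, then*

$$\max_{k\le p}|\Delta_k|\ge c\delta^p\qquad\text{and}\qquad\mathcal D(\mu,\mu')\ge c\,\omega_R(\delta).$$

*Proof.* Sort both vectors increasingly. Let $J_i$ be the interval with endpoints $\mu_i,\mu_i'$. Put $\epsilon_i=1$ if $\mu_i\ge\mu_i'$, and $\epsilon_i=-1$ otherwise. The function $G=\sum_i\epsilon_i\mathbf 1_{J_i}$ satisfies $\int z^{k-1}G(z)\,\mathrm dz=\Delta_k/k$.

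Choose $i_*$ such that $J=J_{i_*}$ has length $2\delta$, and let $z_0$ be an endpoint of $J$ of largest modulus. Define

$$\rho=|z_0|\in[\delta,R],\quad t=\frac\delta\rho,\quad d_i=\delta+|\mu_i-z_0|,\quad t_i=\min\Big(1,\frac{d_i}\rho\Big),\quad\Gamma=\prod_{i=1}^pt_i .$$

Note that $t\le t_i\le1$ and $t_{i_*}\le3t$.

**A test polynomial.** If $\epsilon_j\ne\epsilon_{j+1}$, then $\max J_j\le\min J_{j+1}$. Either of these two points separates $J_1,\dots,J_j$ from $J_{j+1},\dots,J_p$. We select $z_j=\max J_j$ if $j<i_*$, and $z_{j+1}=\min J_{j+1}$ otherwise. This gives points $z_i\in J_i$, indexed by a set $I$ which does not contain $i_*$. The polynomial $h(z)=\epsilon_p\prod_{i\in I}(z-z_i)$ has degree at most $p-1$ and bounded coefficients. It satisfies $\epsilon_ih\ge0$ on each $J_i$, so $hG\ge|h|\mathbf 1_J$.

Remove from $J$ the points within $\delta/(2p)$ of $0$ or of some $z_i$, $i\in I$. The remaining set has measure at least $\delta$. On it, $\rho\le2\delta+|z|\le C|z|$ and $d_i\le5\delta+|z-z_i|\le C|z-z_i|$. With $\Pi=\delta\prod_{i\in I}d_i$, we obtain

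$$\int hG\ge c\Pi,\qquad\int z^2hG\ge c\rho^2\Pi,\qquad\Pi\ge\max(\delta^p,\rho^p\Gamma/3).$$

The first claim follows. The polynomial $z^2h$ has no linear term, so $\mathcal D\ge c\rho^{p+2}\Gamma$. We also have

$$c\Pi\le C\mathcal D+|h'(0)|\,|\Delta_2|.$$

If the first term on the right is the larger one, then $\mathcal D\ge c\delta^p$ and we are done. Otherwise, $|z_i|\le2(\rho+d_i)$ gives $|h'(0)|\le C\rho^{-1}\prod_{i\in I}(\rho+d_i)$. Since $d_i/(\rho+d_i)\ge t_i/2$, we may assume from now on that

$$|\Delta_2|\ge c\rho^2\Gamma,\qquad\mathcal D\ge c\,\Gamma\Big(\rho^{p+2}+\frac{\rho^4+\rho^2B}n\Big),\tag{4.6}$$

where $B=|S_1(\mu)|+|S_1(\mu')|$.

**Newton's identities.** Let $E_j(y)$ be the polynomial which expresses the $j$-th elementary symmetric function in terms of power sums, so that $\sum_jE_j(y)z^j=\exp\sum_k(-1)^{k-1}y_kz^k/k$. Then $\partial E_{p+1}/\partial y_2=-E_{p-1}/2$, and $E_{p+1}$ vanishes at the power sums of any vector in $\mathbb R^p$. Integrate its gradient along the segment joining the power sums of two bounded vectors $\nu,\nu'$. If $\bar E$ is the average of $E_{p-1}$ on that segment, we get

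$$|\bar E|\,|S_2(\nu)-S_2(\nu')|\le C\max_{k\le p+1,\ k\ne2}|S_k(\nu)-S_k(\nu')|.\tag{4.7}$$

**Ranks two and three.** We use $\Gamma\ge t^p$. For $p=2$, (4.6) gives $\mathcal D\ge c\delta^4\asymp\omega_{11}(\delta,\delta)$.

For $p=3$ and $B\ge\rho/2$, it gives $\mathcal D\ge c(\delta^5+\delta^3/n)=c\,\omega_{10}(\delta,\delta)$.

For $p=3$ and $B<\rho/2$, apply (4.7) to $\mu,\mu'$. Since $E_2=(y_1^2-y_2)/2$ and $S_2(\mu)+S_2(\mu')\ge\rho^2$, we have $\bar E\le-\rho^2/8$. Thus $\mathcal D\ge c\rho^2|\Delta_2|\ge c\rho^4t^3\ge c\delta^4\asymp\omega_{01}(\delta,\delta)$.

**Rank at least four.** At $(1,\dots,1)$ and $(1,\dots,1,1-p)$, the elementary symmetric function of degree $p-1$ equals $p$ and $1-(p-1)^2$, respectively. We can therefore fix $\beta\in(0,1/2)$ such that $|\bar E|\ge1$ whenever $\nu$ and $\nu'$ both lie within $(p+2)\beta$ of the same one of these points, for the distance $d$.

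Set $\nu=\mu/z_0$ and $\nu'=\mu'/z_0$. When this proximity condition holds, (4.7) gives $|\Delta_2|/\rho^2\le C\mathcal D/\rho^{p+1}$. By (4.6), this implies

$$\mathcal D\ge c\rho^{p+1}\Gamma.\tag{4.8}$$

Let $\ell$ be the number of indices with $t_i>\beta$, so that $\Gamma\ge ct^{p-\min(\ell,2)}$. Every other index satisfies $|\nu_i-1|\le\beta$. If there is such an index, then also $d(\nu,\nu')=2t\le2\beta$. Four cases arise.

1. If $\ell\ge2$, then (4.6) gives $\mathcal D\ge c\,\omega_{11}(\delta,\rho)$.
2. If $\ell=1$ and $|S_1(\nu)|\ge\beta$, then $B\ge\beta\rho$, and (4.6) gives $\mathcal D\ge c\,\omega_{10}(\delta,\rho)$.
3. If $\ell=1$ and $|S_1(\nu)|<\beta$, the exceptional coordinate of $\nu$ is within $p\beta$ of $1-p$. Then (4.8) applies, and with (4.6) it gives $\mathcal D\ge c\,\omega_{01}(\delta,\rho)$.
4. If $\ell=0$, then $B\ge\rho$ and (4.8) applies. With (4.6), this gives $\mathcal D\ge c\,\omega_{00}(\delta,\rho)$. □

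### 4.4. Proof of the upper bounds in Theorem 2.1

Let $N$ exceed a large constant. Suppose that (4.3) holds and that $d(\hat\mu,\mu)>\delta$. Propositions 4.1 and 4.2, together with (2.2), give $\omega_R(\delta)\le C/\sqrt N$. This is impossible when $N$ is a sufficiently large multiple of $\omega_R(\delta)^{-2}$.

If the noise level is known, Proposition 4.1 controls $\Delta_2$ as well. The first bound of Proposition 4.2 then gives $\delta^p\le C/\sqrt N$, and we conclude in the same way. The law of $X$ was not used. □

## 5. Conclusion

We have determined the minimax sample complexity for the mean eigenvalues of model (2.1) over $\Theta_R$, up to constants depending on the rank. This shows how far the consistency theorem of [9] can be made uniform for these parameters. No estimator, including the MAP, has a uniform rate better than $N^{-1/(2p)}$ there. At unit noise level, no sample size bound is polynomial in $n$ with a degree independent of $p$.

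These are worst-case statements, and they are compatible with the pointwise normality proved in [9] for the restricted model. Our examples have small eigenvalue variance and concentrations at most of order $\sqrt{n/N}$. We have not determined the sample complexity under prescribed lower bounds on these quantities, nor the dependence of the constants on $p$.

## Appendix A. Reminders on Gaussian and invariant measures

**Concentration.** If $x$ is uniform on the unit sphere of $\mathbb R^n$ and $e$ is a unit vector, the even moments of $\sqrt n\langle e,x\rangle$ are at most those of a standard Gaussian variable. In particular,

$$\mathbb E\,e^{\langle f,x\rangle}\le e^{\|f\|^2/(2n)},\qquad\|n\langle e,x\rangle^2\|_{L^k}\le Ck.\tag{A.1}$$

For fixed $q\ge1$, and for a polynomial $f$ of a standard Gaussian vector of any dimension, we have [15, 16]

$$\mathbb E\|Z\|^q\le C_qn^{q/2},\qquad\mathbb E|f-\mathbb Ef|^q\le C_q\,\mathbb E\|\nabla f\|^q.\tag{A.2}$$

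**Hypercontractivity.** Let $U_rf(z)=\mathbb Ef(rz+\sqrt{1-r^2}Z)$, and $\|f\|_q=(\mathbb E|f(Z)|^q)^{1/q}$ for $q\ne0$. Nelson's inequality [12] states that $\|U_rf\|_q\le\|f\|_{q'}$ when $1<q'<q$ and $r^2\le(q'-1)/(q-1)$. Borell's inequality [2] states that $\|U_rf\|_q\ge\|f\|_{q'}$ for positive $f$, when $q<q'<1$ and $r^2\le(1-q')/(1-q)$.

**Zonal polynomials** ([11], Sect. 7.2). For a partition $\kappa$ of $k$, write $S_\kappa(Y)=\prod_i\mathrm{Tr}\,Y^{\kappa_i}$. The zonal polynomial $C_\kappa$ is a linear combination of such products of degree $k$, with coefficients independent of $n$. For symmetric $Y,Y'$ and a Haar orthogonal matrix $O$,

$$\mathbb E_O\langle Y,OY'O^\top\rangle_F^k=\sum_\kappa\frac{C_\kappa(Y)C_\kappa(Y')}{C_\kappa(I_n)},\qquad C_\kappa(I_n)=c_\kappa\prod_i\prod_{j=1}^{\kappa_i}(n-i+2j-1).\tag{A.3}$$

The sum runs over the partitions of $k$ with at most $n$ parts, and $c_\kappa>0$ does not depend on $n$. Each factor in the product is at least $n/k$.

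## Appendix B. Lemmas

**Lemma B.1.** *If $L_Y$ and $L_{Y'}$ are square integrable, then*

$$\chi^2(L_{Y'/3}\|L_{Y/3})\le\|L_Y\|_2^2\,\|L_Y-L_{Y'}\|_2^2 .$$

*Proof.* Put $U=U_{1/3}$, $f=L_Y$ and $f'=L_{Y'}$. The formula $L_Y(z)=\mathbb E\exp(\sqrt n\langle Y,z\rangle_F-n\|Y\|_F^2/2)$ shows that $UL_Y=L_{Y/3}$. By the Cauchy–Schwarz, Nelson and Borell inequalities,

$$\mathbb E\frac{(Uf-Uf')^2}{Uf}\le\frac{\|U(f-f')\|_4^2}{\|Uf\|_{-2}}\le\frac{\|f-f'\|_2^2}{\|f\|_{1/2}}.$$

Hölder's inequality gives $1=\mathbb Ef\le(\mathbb Ef^{1/2})^{2/3}(\mathbb Ef^2)^{1/3}$, so that $\|f\|_{1/2}\ge\|f\|_2^{-2}$. □

**Lemma B.2.** *Let $Y,Y'$ be independent and of the form (3.2), with parameters bounded by $K$. Set $\xi=(S_1(\nu),\dots,S_p(\nu),\alpha,w)$, and define $\xi'$ similarly. The following statements hold with constants depending only on $p$ and $K$.*

1. *For all $k\ge1$,*
$$\|n\langle Y,Y'\rangle_F\|_{L^k}\le Ck,\qquad\|T_k(Y)\|\le C^k,\qquad\|T_k(Y)-T_k(Y')\|\le C^k\|\xi-\xi'\|.$$
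2. *For $k\le p+1$, $\ \|T_k(Y)-T_k(Y')\|\le C\max_{\kappa\vdash k}|\mathbb ES_\kappa(Y)-\mathbb ES_\kappa(Y')|$.*
3. *Let $\bar S_j=S_j(\nu)+\frac w2\mathbf 1_{j=2}$. For every partition $\kappa$ of $k\le p+1$,*
$$\mathbb ES_\kappa(Y)=\prod_i\bar S_{\kappa_i}+\frac1nQ_{\kappa,n}(\xi),$$
*where $Q_{\kappa,n}$ is a polynomial with bounded degree and bounded coefficients.*

*Proof.* **Part 1.** Write $\lambda=\nu+\sqrt{\alpha/n}\,g$, and let $Z_1,Z_2$ be the Gaussian matrices appearing in $Y,Y'$. The variable $n\langle Y,Y'\rangle_F$ is a sum of boundedly many terms of three types.

- The terms $n\lambda_i\lambda_j'\langle x_i,x_j'\rangle^2$ have modulus at most $C(n\langle x_i,x_j'\rangle^2+g_i^2+g_j'^2)$.
- In the terms $\sqrt{w'}\,\lambda_i\,x_i^\top Z_2x_i$, the variable $x_i^\top Z_2x_i$ is standard Gaussian and $|\lambda_i|\le C(1+|g_i|)$. The same holds with $Y$ and $Y'$ exchanged.
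- The term $\sqrt{ww'}\langle Z_1,Z_2\rangle_F/n$ is distributed as $\sqrt{ww'}\,\|Z_1\|_F/n$ times an independent standard Gaussian variable.

By (A.1) and Gaussian moment bounds, each term has $L^k$ norm at most $Ck$. This proves the first bound.

The same estimates hold for bounded *complex* $\nu,\alpha,w$, with any choice of square roots. Taking for $Y'$ an independent copy of $\overline Y$, we obtain

$$\|T_k(Y)\|^2=\frac{\mathbb E\,(n\,\mathrm{Tr}\,YY')^k}{k!}\le\frac{(Ck)^k}{k!}\le(Ce)^k .$$

The tensor $T_k(Y)$ is a polynomial in $(\nu,\sqrt\alpha,\sqrt w)$, which is even in each square root and symmetric in $\nu$. It is therefore a polynomial in $\xi$. By Newton's identities, every bounded complex $\xi$ comes from a bounded complex $\nu$, whose entries are the roots of a monic polynomial with bounded coefficients. Hence $\|T_k\|\le C^k$ on any fixed complex polydisc in $\xi$. Cauchy's estimates give the Lipschitz bound.

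**Part 2.** The laws of $Y$ and $Y'$ are orthogonally invariant, so (A.3) gives

$$\|T_k(Y)-T_k(Y')\|^2=\frac{n^k}{k!}\sum_\kappa\frac{\big(\mathbb EC_\kappa(Y)-\mathbb EC_\kappa(Y')\big)^2}{C_\kappa(I_n)}.$$

We conclude with $C_\kappa(I_n)\ge c_\kappa(n/k)^k$.

**Part 3.** We may replace $Y$ by $\Lambda+W$, where $\Lambda=\mathrm{Diag}(\lambda,0)$ and $W=\sqrt wZ/n$. We claim that, for $j\le p+1$, the variable $\mathrm{Tr}\,Y^j-\bar S_j$ has mean $O(1/n)$ and is $O(n^{-1/2})$ in each fixed $L^q$. To see this, expand $Y^j$ into words and use (A.2).

- The difference $S_j(\lambda)-S_j(\nu)$ has both properties, since its linear term in $g$ is centered.
- A word containing $\Lambda$ and $l\ge1$ factors $W$ has trace at most $p\|\Lambda\|^{j-l}\|W\|^l$ in modulus. This is $O(n^{-l/2})$ in $L^q$, and the trace is centered if $l=1$.
- The variables $\mathrm{Tr}\,W$ and $\mathrm{Tr}\,W^3$ are centered and are $O(n^{-1/2})$ in $L^q$.
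- The variable $\mathrm{Tr}\,W^2$ is $w/n^2$ times a chi-squared variable with $n(n+1)/2$ degrees of freedom. It equals $w/2+O(1/n)$ in $L^q$.
- For $j\ge4$, $|\mathrm{Tr}\,W^j|\le n\|W\|^j$ is $O(1/n)$ in $L^q$.

This proves the claim. Expanding the product $S_\kappa(Y)$ and applying Hölder's inequality, we see that $Q_{\kappa,n}=n\big(\mathbb ES_\kappa(Y)-\prod_i\bar S_{\kappa_i}\big)$ is bounded uniformly in $n$ when $(\nu,\alpha,w)\in[-1,1]^p\times[0,1]^2$.

As in Part 1, $Q_{\kappa,n}$ is a polynomial in $\xi$ of degree at most $k$. The corresponding set of values of $\xi$ has non-empty interior, since the Jacobian of the first $p$ power sums is a multiple of the Vandermonde determinant. The equivalence of norms on polynomials of bounded degree then bounds the coefficients. □

## References

[1] A.S. Bandeira, J. Niles-Weed and P. Rigollet, Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* **2** (2019) 25–75.

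[2] C. Borell, Positivity improving operators and hypercontractivity. *Math. Z.* **180** (1982) 225–234.

[3] V.-E. Brunel, Learning rates for Gaussian mixtures under group invariance. arXiv:1902.11176 (2019).

[4] N. Doss, Y. Wu, P. Yang and H.H. Zhou, Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Stat.* **51** (2023) 62–95.

[5] P. Heinrich and J. Kahn, Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Stat.* **46** (2018) 2844–2870.

[6] I.M. Johnstone and A. Onatski, Testing in high-dimensional spiked models. *Ann. Stat.* **48** (2020) 1231–1254.

[7] J. Lee and C. Ma, Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070 (2026).

[8] C. Mantoux, B. Couvy-Duchesne, F. Cacciamani, S. Epelbaum, S. Durrleman and S. Allassonnière, Understanding the variability in graph data sets through statistical modeling on the Stiefel manifold. *Entropy* **23** (2021) 490.

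[9] C. Mantoux, S. Durrleman and S. Allassonnière, Asymptotic analysis of a matrix latent decomposition model. *ESAIM: PS* **26** (2022) 208–242.

[10] H. Melánová, B. Sturmfels and R. Winter, Recovery from power sums. arXiv:2106.13981 (2021).

[11] R.J. Muirhead, Aspects of Multivariate Statistical Theory. Wiley, New York (1982).

[12] E. Nelson, The free Markoff field. *J. Funct. Anal.* **12** (1973) 211–227.

[13] A. Onatski, M.J. Moreira and M. Hallin, Signal detection in high dimension: the multispiked case. *Ann. Stat.* **42** (2014) 225–254.

[14] A. Perry, A.S. Wein, A.S. Bandeira and A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Stat.* **46** (2018) 2416–2451.

[15] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in Probability and Analysis, Lecture Notes in Mathematics, vol. 1206. Springer (1986) 167–241.

[16] R. Vershynin, High-Dimensional Probability. Cambridge University Press (2018).

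[17] Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Stat.* **48** (2020) 1981–2007.

[18] L. Ying, Sparse free deconvolution under unknown noise level via eigenmatrix. arXiv:2501.04599 (2025).
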